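# Prize-collecting cycle covers with pair restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hochbaum and Levin gave polynomial time algorithms for matching with rewards on disjoint pairs of nodes, and for the prize-collecting cycle cover problem in which an edge may be used twice. We study the combination of these problems. One selects disjoint cycles so as to minimize their length plus nonnegative penalties, where the penalty of a pair depends arbitrarily on which of its nodes are visited. This problem is strongly NP-hard even for lengths 1 and 2. Our main result is that for metric lengths it has a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $(1/\varepsilon)^{O(1/\varepsilon)}$ times a fixed polynomial in the input size. Under the randomized exponential time hypothesis, the dependence on $\varepsilon$ is optimal up to a logarithmic factor in the exponent. Without the triangle inequality no finite ratio is achievable in polynomial time, unless P = NP.

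**Keywords** Prize collecting · Cycle cover · Weighted matching · Approximation scheme · Representative sets

## 1 Introduction

Let $V$ be a set of $n$ nodes with symmetric nonnegative rational lengths $d(u,v)$. A *cycle cover* of $S\subseteq V$ is a set of node-disjoint cycles whose nodes are exactly $S$. Every cycle has at least two nodes, and a cycle on two nodes uses its edge twice. The lengths are *metric* if they satisfy the triangle inequality.

Hochbaum and Levin [9] considered matchings in which each of a given set of disjoint node pairs earns a reward that depends on which of its nodes are matched. They reduced this problem to weighted matching, and showed that it becomes NP-hard for triples. As an application they solved the prize-collecting cycle cover problem, where individual nodes carry prizes and the covered set $S$ is chosen by the solver. The related weighted parity problem for linear matroids has also been solved [11].

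We ask what happens when the pairs are placed on the cycle cover problem itself. In CYCLE COVER WITH PAIRS ($\mathcal{CP}$), we are given $V$, $d$, and a partition $P$ of $V$ into groups of one or two nodes. Each group $p$ has a penalty function $\rho^p:2^p\to\mathbb Q_{\ge0}\cup\{\infty\}$. The goal is to choose a set $S$ of *visited* nodes and a cycle cover $F$ of $S$ minimizing
$$d(F)+\sum_{p\in P}\rho^p(S\cap p).$$
Up to signs and additive constants, the two polynomial problems of [9] are the cases in which all cycles have two nodes, or all groups have one. We use the length-plus-penalty objective that is customary for approximation [1,7].

For metric $\mathcal{CP}$ we give a randomized approximation scheme in which the degree of the polynomial does not depend on $\varepsilon$ (Theorem 7). We also prove a nearly matching lower bound (Theorem 8). We are not aware of earlier work on $\mathcal{CP}$.

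### 1.1 Motivation

Prize-collecting cycle covers relax prize-collecting tours. If a customer needs two sites to be served, then the loss from rejecting that customer belongs to a pair, and the corresponding relaxation is $\mathcal{CP}$. The reduction in [9] represents each node by a pair of copies, so here it would create groups of four.

The difficulty lies in the odd cycles. Cornuéjols, Hartvigsen and Pulleyblank [3] treated unweighted packings of edges and prescribed odd cycles by examining one factor-critical subgraph at a time. Pap [14] treated weights, and in particular gave a polynomial algorithm when the allowed odd cycles are those shorter than a constant. In a metric, long odd cycles can be removed at little cost, and this leads to a running time of $n^{O(1/\varepsilon)}$. Theorem 9 shows that, under the exponential time hypothesis (ETH), exact optimization over short cycles cannot do much better.

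We therefore approximate the short cycles as well. This takes two steps. First, we show that an $\alpha$-approximation for a single odd cycle yields an $\alpha$-approximation for the whole problem, so errors do not accumulate over nested blossoms. Second, we show that the nodes of one cycle interact, up to a small error, through a matrix of rank $O(1/\varepsilon^2)$.

#### 1.1.1 Paper outline

Section 2 contains the first step, which does not use the triangle inequality. Section 3 contains the second step and the approximation scheme. Section 4 proves the lower bounds.

## 2 Reducing $\mathcal{CP}$ to a single odd cycle using a primal-dual algorithm

A *system* consists of a set $W$ of $N$ nodes and three kinds of *pieces*, with costs $\gamma$:

- *edges*, which form a multigraph on $W$;
- a family $\mathcal C$ of odd *cycles* of this multigraph, each costing half the total cost of its edges;
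- *loops*, each occupying one node, with at least one loop at every node.

A *cover* of $U\subseteq W$ is a set $X$ of pieces whose node sets partition $U$. Cycles and loops are *odd pieces*, and $\mathrm{odd}(X)$ is the set of odd pieces of $X$. Let $\Phi(U)$ be the minimum cost of a cover of $U$, and let $\Phi_1(U)$ be the minimum over covers with exactly one odd piece.

Given an instance of $\mathcal{CP}$, join every two nodes $u,v\in V$ by an edge of cost $2d(u,v)$, and let $\mathcal C$ consist of all odd cycles of these edges. Next add a gadget for each group $p$, whose role is to cover the unvisited nodes of $p$. It is a variant of the gadget of [9] with nonnegative costs. It has a new node $q$, and we write $\rho=\rho^p$.

- If $p=\{u\}$, add a loop at $q$ of cost $\rho(p)$ and an edge $qu$ of cost $\rho(\emptyset)$.
- If $p=\{u,v\}$ and $\rho(p)\le\rho(\emptyset)$, add a loop at $q$ of cost $\rho(p)$. Add edges $qu,qv,uv$ of costs $\rho(\{v\})$, $\rho(\{u\})$, $\rho(\emptyset)-\rho(p)$.
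- If $p=\{u,v\}$ and $\rho(p)>\rho(\emptyset)$, add nodes $u',v'$, edges $uu',vv'$ of cost zero, and a loop at $q$ of cost $\rho(\emptyset)$. Add edges $qu',qv',u'v'$ of costs $\rho(\{u\})$, $\rho(\{v\})$, $\rho(p)-\rho(\emptyset)$.

Pieces of infinite cost are omitted, with $\infty-\infty=\infty$. In each case, covering the new nodes and exactly $p\setminus S$ by gadget pieces costs $\rho(S\cap p)$. An even cycle of a solution can be replaced by the cheaper of its two perfect matchings, doubled. Hence $\mathcal{CP}$ is equivalent to finding a cheapest cover of $W$, and $N=O(n)$.

Finally, give every node a dummy loop costing more than twice the total cost of all edges and gadget loops. If the instance has a solution of finite cost, a 2-approximate cover uses no dummy loop.

The next lemma is a weighted counterpart of the fact that a factor-critical graph needs only one odd piece [3]. Related statements for general factors appear in [16,17], and [16] also uses two applications of an induction hypothesis. We write $U+v$ and $U-v$ for adding and deleting a node.

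**Lemma 1** *In any system with real costs, let $X$ be an optimal cover of $U$ and let $v\in W$. Then $U\triangle\{v\}$ has an optimal cover $Y$ with $|\mathrm{odd}(X)\triangle\mathrm{odd}(Y)|=1$.*

*Proof* Call a multigraph, with its edge costs and cycle family, *stable* if the statement holds for every choice of loops and real loop costs. Write $U'=U\triangle\{v\}$.

We first show that a single node, a single edge, and a single odd cycle $C$ with $\mathcal C=\{C\}$ are stable. Suppose that $X$ and some optimal cover $Y^*$ of $U'$ contain no cycle. The component of $v$ in $X\triangle Y^*$ is an alternating path $Q$ that starts at $v$ and ends with a loop. Then $X\triangle Q$ covers $U'$ and $Y^*\triangle Q$ covers $U$. Their total cost is $\gamma(X)+\gamma(Y^*)$, so both are optimal, and we take $Y=X\triangle Q$.

Otherwise either $X=\{C\}$, or $\{C\}$ is the only optimal cover of $U'$. As $C$ is odd, there are node potentials whose sum on each edge is the cost of that edge. Subtract from every piece the potentials of its nodes. This preserves optimal covers, and now $C$ and its edges cost zero. Any loop extends by edges to a cover of $V(C)$. So all loops have nonnegative cost, and positive cost in the second case. The perfect matching of $C-v$ is therefore an optimal cover of $V(C)-v$, and in the second case it is the only one. The statement follows in both cases.

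Disjoint unions clearly preserve stability. We next show that so does identifying two nodes $a,b$ that lie in no common piece. Let $z$ be the resulting node. Given loops for the new system, put those of $z$ at $a$, and put a more expensive loop at $b$. For a set $U$ of other nodes, the optimal covers of $U+z$ are the cheapest among the old covers of $U+a$ and $U+b$. Thus the statement is inherited if $v=z$ or if neither covered set contains $z$.

It remains to consider an optimal cover $X$ of $U+z$ and a node $v\ne z$. Say that $X$ covers $U+a$; the other case is symmetric. If $\Phi(U'+a)\le\Phi(U'+b)$, the statement is again inherited. Otherwise, since $\Phi(U+a)\le\Phi(U+b)$, there is a number $\delta$ with
$$\Phi(U+a)<\Phi(U'+a)+\delta,\qquad \Phi(U'+b)+\delta<\Phi(U+b).$$
Add to the old system a loop $\lambda$ at $v$, of cost $\delta$ if $v\in U$ and $-\delta$ otherwise. Put $U^+=U\cup\{v\}$, and extend covers that miss $v$ by $\lambda$.

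By the first inequality, $X$ becomes an optimal cover $\tilde X$ of $U^++a$. By the second, every optimal cover of $U^++b$ comes from an optimal cover of $U'+b$. Apply stability twice, deleting $a$ and then adding $b$. We obtain an optimal cover $\tilde Y$ of $U^++b$ that differs from $\tilde X$ in zero or two odd pieces. Exactly one of $\tilde X,\tilde Y$ contains $\lambda$, so they differ in exactly one other odd piece. Thus $\tilde Y\setminus\{\lambda\}$ is the required cover of $U'+z$.

Now take disjoint copies of all nodes, edges and cycles of the given system, and identify the copies of each node one at a time. The result is stable. It differs from the given system only by parallel edges of equal cost, which do not affect the statement. □

For the rest of this section costs are nonnegative. We assume an *$\alpha$-oracle*, where $\alpha\ge1$. Given $B\subseteq W$ with $\Phi_1(B)<\infty$, it returns a cover $X_B$ of $B$ with $\gamma(X_B)\le\alpha\Phi_1(B)$.

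We modify Edmonds' algorithm [4] (see [15, Chapter 26]) by giving each blossom a budget, in the spirit of [7]. The algorithm maintains a laminar family of odd sets, called *blossoms*, that includes all singletons. Each blossom $B$ has a variable $y_B$, which is nonnegative if $|B|>1$. With sums over blossoms, put
$$y^{<}(B)=\sum_{D\subsetneq B}y_D,\qquad y^{\le}(B)=\sum_{D\subseteq B}y_D,\qquad y^{\ge}(B)=\sum_{D\supseteq B}y_D .$$
Each blossom also has a cover $X_B$ and a budget $\beta(B)\ge\gamma(X_B)$. For a singleton these are its cheapest loop and the cost of that loop. A piece *crosses* a blossom if it has nodes both inside and outside it. We maintain
$$\sum_{D\text{ crossed by }e}y_D\le\gamma(e)\quad\text{for every edge }e,\tag{1}$$
$$y^{<}(B)+y^{\ge}(B)\le\beta(B)\quad\text{for every blossom }B.\tag{2}$$
An edge is *tight*, or a blossom *saturated*, if its inequality is an equality.

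As usual, the children of a nonsingleton blossom are joined in an odd cycle by tight edges. Consequently, for blossoms $A\subseteq B$ there is a perfect matching $M(B,A)$ of $B\setminus A$ by tight edges that crosses each blossom contained in $B\setminus A$ once, and crosses no other blossom. Hence
$$\gamma(M(B,A))=\sum_{D\subseteq B\setminus A}y_D.\tag{3}$$

We keep a matching of tight edges between maximal blossoms. Some unmatched maximal blossoms are marked *closed*, and each of them contains a saturated blossom. The other unmatched ones are *exposed*. Initially $y=0$ and all blossoms are exposed singletons. Each phase grows an alternating tree from one exposed blossom, by repeating the first applicable step below.

1. If an outer blossom contains a saturated blossom, possibly itself, switch the matching along its path to the root. Mark it closed and end the phase.
2. If a tight edge joins an outer blossom to an unmatched blossom outside the tree, augment the matching. Remove any mark from that blossom and end the phase.
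3. If a tight edge joins an outer blossom to a matched blossom outside the tree, extend the tree.
4. If a tight edge joins two outer blossoms, shrink the resulting cycle to a blossom $B$ with $y_B=0$. Call the oracle and set $\beta(B)=\max\{\gamma(X_B),y^{<}(B)\}$.
5. If a nonsingleton inner blossom has $y_B=0$, expand it in the usual way and discard its budget.
6. Raise $y$ on the outer blossoms and lower it on the inner ones, by the largest common amount allowed by (1), (2) and the sign constraints.

The amount in Step 6 is finite by (2), and afterwards another step applies. Closed blossoms lie outside the tree, so their saturated blossoms stay saturated. Steps 3 and 4 enlarge the union of the outer blossoms, and Step 5 applies only to blossoms from earlier phases. Thus there are at most $N$ phases of $O(N)$ steps each, and the numbers keep polynomial encoding length. Note also that $y^{<}(B)$ stays constant as long as $B$ exists.

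When no exposed blossom remains, we output the following cover. A maximal blossom $B$ whose matching edge enters at $v$ is completed by $M(B,\{v\})$. A closed blossom $B$ containing a saturated blossom $A$ is covered by $M(B,A)\cup X_A$, which costs at most $y^{\le}(B)$ by (3) and saturation. Therefore the output costs at most $\sum_Dy_D$.

**Lemma 2** *At termination, $\sum_Dy_D\le\alpha\Phi(W)$.*

*Proof* Every set $Z$ of disjoint pieces satisfies
$$\gamma(Z)\ge\sum\{y_D: D\text{ is crossed by a piece of }Z\}.\tag{4}$$
Indeed, add (1) over its edges and half of (1) over the edges of its cycles. Each crossed singleton gets coefficient one, each other crossed blossom gets at least one, and loops have nonnegative cost.

Call a blossom $D$ *overpaid* if $y^{\le}(D)>\Phi(D)$. We first claim that
$$\beta(B)\le\alpha\Phi(B)\quad\text{if no blossom properly contained in }B\text{ is overpaid}.\tag{5}$$
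This is clear for singletons. Otherwise fix $v\in B$, let $U$ be $B$ or $B-v$, and let $Z$ cover $U$. Let $\mathcal D$ be the family of blossoms contained in $U$, other than $B$.

If $D$ is maximal among the uncrossed members of $\mathcal D$, the pieces inside $D$ cost at least $\Phi(D)\ge y^{\le}(D)$. The remaining pieces cross all members of $\mathcal D$ not contained in such a set, and any further blossom that they cross is a nonsingleton. Thus (4) gives $\gamma(Z)\ge\sum_{D\in\mathcal D}y_D$.

For $U=B$ this says $\Phi(B)\ge y^{<}(B)$. For $U=B-v$ it says, by (3), that $M(B,\{v\})$ is an optimal cover. This cover has no odd piece, so Lemma 1 gives $\Phi_1(B)=\Phi(B)$. Both terms in the definition of $\beta(B)$ are therefore at most $\alpha\Phi(B)$, proving (5).

Now let $Z$ be an optimal cover of $W$. Let $B$ be an inclusion-minimal blossom not crossed by $Z$, and let $Z_B$ be the set of its pieces inside $B$. We claim that
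$$y^{<}(B)+y^{\ge}(B)\le\alpha\gamma(Z_B).\tag{6}$$
If no blossom properly contained in $B$ is overpaid, this follows from (2) and (5). Otherwise choose a minimal overpaid blossom $A\subsetneq B$. Applying (2) and (5) to $A$ gives
$$y^{\le}(A)+y^{\ge}(B)\le\beta(A)\le\alpha\Phi(A)\le\alpha y^{\le}(A).$$
Hence $y^{\ge}(B)\le(\alpha-1)y^{\le}(A)$. By (3),
$$y^{<}(B)-y^{\le}(A)=\gamma(M(B,A))+\sum_{A\subsetneq D\subsetneq B}y_D\ge0 .$$
So the left side of (6) is at most $\alpha y^{<}(B)$. The blossoms crossed by $Z_B$ are exactly those properly contained in $B$, and (4) gives $y^{<}(B)\le\gamma(Z_B)$. This proves (6).

The minimal uncrossed blossoms are disjoint. Add (6) over them, and add (4) for the pieces outside them. Every blossom is counted, because it is either comparable with a minimal uncrossed blossom or crossed by one of these outside pieces. Singletons are counted exactly once, and all other variables are nonnegative. Hence $\sum_Dy_D\le\alpha\gamma(Z)$. □

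The family $\mathcal C$ was accessed only through the oracle, so we have proved the following.

**Theorem 3** *In a system with nonnegative rational costs, a cover of $W$ of cost at most $\alpha\Phi(W)$ can be found with $O(N^2)$ calls to an $\alpha$-oracle. The additional time is polynomial in the encoding length of the edges and loops.*

## 3 Applying the reduction for approximating metric $\mathcal{CP}$

Let $d$ be metric, and assume without loss of generality that $\varepsilon=1/L$ for an integer $L\ge2$. We construct a $(1+\varepsilon)$-oracle for the system associated with the instance.

**Lemma 4** *An odd cycle $C$ on $\ell\ge5$ nodes has consecutive nodes $a,b,c$ such that the triangle $abc$, together with the perfect matching of the remaining path, costs at most $(1+1/\ell)d(C)$.*

*Proof* The triangle costs at most $2d(a,b)+2d(b,c)$. So each of the $\ell$ choices costs at most twice the length of $(\ell+1)/2$ edges of $C$. Every edge is used equally often, and averaging gives the bound. □

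Fix the input set $B$. Using $O(N^3)$ matching computations, find a cheapest cover whose only odd piece is a loop or a triangle, and let $\Gamma$ be its cost. By Lemma 4, $\Phi_1(B)\le\Gamma\le\frac65\Phi_1(B)$. We keep this cover as a candidate. It is good enough unless $\Gamma>0$ and $\Phi_1(B)$ is attained with a cycle $C^*$ on at least five and fewer than $L$ nodes. Assume this case, and scale the costs so that $\Gamma=4LN$.

We try all ordered triples $a,b,c$ of distinct nodes of $B\cap V$, and analyze the triple that Lemma 4 gives for $C^*$. Put $U=B\setminus\{a,b,c\}$. Delete the edges costing more than $2\Gamma$ and round the other edge costs up to integers. For $T\subseteq U$, let $\mu(T)$ be the minimum rounded cost of a perfect matching of $U\setminus T$, or $\infty$ if there is none. For the correct triple, $\mu(\emptyset)\le\frac65\Gamma+N\le2\Gamma$. We skip triples with $\mu(\emptyset)>2\Gamma$.

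A *route* is a sequence $\sigma=(v_1,\dots,v_j)$ of $j\le L$ nodes of $U\cap V$, each within distance $\Gamma$ of $c$. The lengths $\hat d=\lceil d\rceil$ are metric. Let $\hat d(\sigma)$ be the rounded length of the walk $c,v_1,\dots,v_j,a$; passing to a subsequence does not increase it. If the nodes of $\sigma$ are distinct, we also write $\sigma$ for their set. If moreover $j$ is even and $\mu(\sigma)$ is finite, then $\sigma$ gives a cover of $B$ of cost at most
$$d(a,b)+d(b,c)+\hat d(\sigma)+\mu(\sigma).\tag{7}$$
For the route $\sigma^*$ along $C^*$, expression (7) is at most $\Phi_1(B)+N$.

The next proof uses a random weighted Tutte matrix as in [2], a non-Archimedean version of maximal-volume matrix approximation [8], and representative sets [6,12]. Eiben, Koana and Wahlström [5] showed that bounded rank makes several problems on principal minors of skew-symmetric matrices tractable, where bounded solution size does not. Our matrix has large rank, and the triangle inequality lets us discard most of it.

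**Lemma 5** *In time $L^{O(L)}N^{O(1)}$ one can compute a list of routes, each having an even number of distinct nodes, with the following property. For the correct triple, with probability at least $1-N^{-4}$, some listed route $\sigma$ satisfies*
$$\hat d(\sigma)+\mu(\sigma)\le\hat d(\sigma^*)+\mu(\sigma^*)+N.$$

*Proof* Put $\eta=N/(2L)$ and choose $R\subseteq U$ minimizing $\mu(R)+\eta|R|$. This is the set left exposed by a maximum weight matching for the edge weights $2\eta-\lceil\gamma(e)\rceil$. Then
$$|R|\le\mu(\emptyset)/\eta\le16L^2,\qquad \mu(R+u+v)\ge\mu(R)-2\eta\tag{8}$$
for distinct $u,v\in U\setminus R$.

*A matrix for $\mu$.* Let $\mathbb F$ be a field of characteristic two with between $3N^5$ and $6N^5$ elements. For $f\in\mathbb F(t)$, let $\operatorname{ord}f$ be its order of vanishing at $t=0$, with $\operatorname{ord}0=\infty$. In characteristic two, an alternating matrix is symmetric with zero diagonal. Its Pfaffian is the sum, over all perfect matchings of the indices, of the products of the corresponding entries, and its determinant is the square of its Pfaffian.

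Define an alternating matrix $A$ on $U$ by $A_{uv}=\xi_{uv}t^{\lceil\gamma(uv)\rceil}$, using the cheapest remaining edge $uv$, and $A_{uv}=0$ if there is none. Here the $\xi_{uv}=\xi_{vu}$ are independent and uniform in $\mathbb F$. We always have $\operatorname{ord}\operatorname{Pf}A[U\setminus T]\ge\mu(T)$. For a fixed $T$, equality fails with probability at most $N/|\mathbb F|$ by the Schwartz–Zippel lemma. We assume equality for $T=\emptyset,R,\sigma^*$, which holds with the required probability. (If $A$ or $A[U\setminus R]$ is singular, the algorithm returns an empty list.)

Let $K=A^{-1}$, which is alternating. Jacobi's identity $\det K[T]=\det A[U\setminus T]/\det A$ gives
$$\operatorname{ord}\operatorname{Pf}K[T]\ge\mu(T)-\mu(\emptyset),\quad\text{with equality for }T=R,\sigma^*.\tag{9}$$

*Reducing the rank.* Let $k_v\in\mathbb F(t)^R$ be column $v$ of $K$ restricted to the rows in $R$. Define alternating matrices $K'$ and $E$ by
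$$K'_{uv}=k_u^{\mathsf T}K[R]^{-1}k_v,\qquad E=K-K'.$$
The rows and columns of $E$ indexed by $R$ vanish. For distinct $u,v\notin R$, the Schur complement formula gives $\det K[R+u+v]=\det K[R]\cdot E_{uv}^2$. By (8) and (9), every entry of $E$ has order at least $-2\eta$. Thus its Pfaffians on at most $L$ indices have order at least $-\eta L=-N/2$.

Expanding the products in the Pfaffian yields
$$\operatorname{Pf}K[T]=\sum_{T'\subseteq T,\ |T'|\text{ even}}\operatorname{Pf}K'[T']\,\operatorname{Pf}E[T\setminus T'],$$
and the same identity holds with $K$ and $K'$ interchanged. Some term of a sum has order at most that of the sum. For a route with distinct nodes put
$$g(\sigma)=\hat d(\sigma)+\operatorname{ord}\operatorname{Pf}K[\sigma],\qquad g'(\sigma)=\hat d(\sigma)+\operatorname{ord}\operatorname{Pf}K'[\sigma].$$
Since taking subsequences does not increase $\hat d$, every such $\sigma$ has subsequences $\tau,\tau'$ of even size with
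$$g'(\tau')\le g(\sigma)+N/2,\qquad g(\tau)\le g'(\sigma)+N/2.\tag{10}$$

*Selecting routes.* For a nonempty route $\sigma=(v_1,\dots,v_j)$ define
$$x(\sigma)=t^{\hat d(c,v_1)+\dots+\hat d(v_{j-1},v_j)}\;k_{v_1}\wedge\dots\wedge k_{v_j}.$$
This vector lies in a space of dimension at most $\Delta=(16L^2)^L$, and it is zero if a node repeats. Say that a set of vectors *generates* another if every vector of the second set is a linear combination of the first with coefficients of nonnegative order. This relation is transitive and is preserved by linear maps.

For each $j\le L$ and each possible last node $v$, we compute a set $\mathcal S(j,v)$ of at most $\Delta$ routes with $j$ nodes ending at $v$, whose vectors generate those of all such routes. For $j=1$ there is only one candidate. For $j>1$ the candidates are the members of all sets $\mathcal S(j-1,u)$, with $v$ appended. They suffice because appending $v$ to routes ending at $u$ acts by the linear map $x\mapsto t^{\hat d(u,v)}x\wedge k_v$.

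To prune the candidates, select from them a basis of their span. While some candidate has a coefficient of negative order, exchange it with the corresponding basis vector. By Cramer's rule, each exchange lowers the order of a fixed nonzero maximal minor of the basis matrix. After multiplication by $(\det A)^j$, all coordinates are polynomials of degree $(LN)^{O(1)}$. So there are at most $\Delta(LN)^{O(1)}$ exchanges, and the entire computation takes $(\Delta LN)^{O(1)}$ time. The selected vectors are nonzero, so their routes have distinct nodes.

The list consists of the empty route and all subsequences of even size of the selected routes.

*Correctness.* For even $j$, the function
$$(z_1,\dots,z_j)\mapsto\operatorname{Pf}\big(z_r^{\mathsf T}K[R]^{-1}z_s\big)_{r,s}$$
is multilinear and vanishes when two arguments coincide. It therefore defines a linear functional $\psi$ on the $j$th exterior power. For a route with $j$ distinct nodes ending at $v$, we have $g'(\sigma)=\operatorname{ord}\psi(x(\sigma))+\hat d(v,a)$. By the generating property, if this is finite then some member of $\mathcal S(j,v)$ has no larger value of $g'$.

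Apply the first inequality of (10) to $\sigma^*$. If the resulting route is nonempty, replace it by such a member. Then apply the second inequality of (10). We obtain a listed route $\sigma$ with $g(\sigma)\le g(\sigma^*)+N$, and (9) completes the proof. □

The oracle evaluates every listed route by a matching computation and returns the cheapest cover found. By (7), its cost is at most
$$\Phi_1(B)+2N=\Phi_1(B)+\varepsilon\Gamma/2\le(1+\varepsilon)\Phi_1(B).$$

**Proposition 6** *For metric $\mathcal{CP}$ there is a randomized $(1+\varepsilon)$-oracle with failure probability at most $N^{-4}$, whose running time is $L^{O(L)}$ times a polynomial in the input size.*

We use fresh random choices in each of the $O(N^2)$ calls of Theorem 3. A union bound gives the main result.

**Theorem 7** *Let $0<\varepsilon\le1/2$. Given a metric instance $I$ of $\mathcal{CP}$ with finite optimum, a randomized algorithm finds a solution of cost at most $1+\varepsilon$ times the optimum with probability $1-O(n^{-2})$. Its running time is $(1/\varepsilon)^{O(1/\varepsilon)}|I|^{O(1)}$.*

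## 4 Hardness of $\mathcal{CP}$

Both reductions below construct a graph $G$ in which every node is either *mandatory* or belongs to one pair. A node set is *admissible* if it contains all mandatory nodes, contains both or neither node of each pair, and has a cycle cover by edges of $G$. ETH asserts that 3SAT on $h$ variables cannot be solved in time $2^{o(h)}$, and its randomized version also excludes bounded-error algorithms. By the sparsification lemma [10], they exclude time $2^{o(h+m)}$, where $m$ is the number of clauses.

**Theorem 8** *Problem $\mathcal{CP}$ is strongly NP-hard even for lengths in $\{1,2\}$. Under randomized ETH, this metric case has no randomized approximation scheme with running time $2^{o(1/\varepsilon)}|I|^{O(1)}$. For general lengths it is NP-hard to decide whether the optimum is zero.*

*Proof* Take a formula with $h$ variables and $m$ clauses of three literals each. By adding an unused variable, assume that $h$ is even. Create mandatory nodes $z_0,\dots,z_h$ and the edge $z_hz_0$. Join $z_{i-1}$ to $z_i$ by two paths, one for each truth value of variable $i$. The inner nodes of a path consist of two consecutive nodes, called a *slot*, for each literal occurrence that this value falsifies. A path with no slot is an edge.

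Consider a clause with slots $(s_k,s'_k)$, $k=1,2,3$. Add a separate path $t_1,r_1,t_2,r_2,t_3$ with $r_1,r_2$ mandatory, and pair $t_k$ with $s_k$. A cycle cover of a subset of this path containing $r_1,r_2$ visits exactly two of the $t_k$, and any two are possible. Add a second such path for the nodes $s'_k$. The graph has $n=h+1+16m$ nodes.

An admissible set has exactly $h+1+4m$ nodes in the component of $z_0$. This number is odd, so its cycle cover has an odd cycle. Deleting $z_hz_0$ makes the graph bipartite. Hence this cycle uses $z_hz_0$ and one path for each variable, and so defines a truth assignment. Every clause has an unvisited node $s_k$. The corresponding literal is not falsified, and the formula is satisfied.

Conversely, take the cycle of a satisfying assignment. In every clause leave the slot of one true literal unvisited. Cover each of the other two slots by a doubled edge if it is not on the cycle, and cover the clause paths accordingly. This gives an admissible set.

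Now give length 1 to the edges of $G$ and length 2 to its nonedges. The groups are the pairs and the mandatory singletons. Charge each group one unit per unvisited node, and one more unit if it is a split pair or an unvisited mandatory node. Every solution costs at least $n$, and cost $n$ is attainable exactly when an admissible set exists. This proves strong NP-hardness. Costs are integers, so an approximation scheme with $\varepsilon=1/(n+1)$ decides satisfiability, which gives the second claim.

For the last claim, use lengths 0 and 1 instead, and charge only for split pairs and unvisited mandatory nodes. □

Lemma 4 and Theorem 3 also give a simpler, deterministic scheme: allow only odd cycles with at most $O(1/\varepsilon)$ nodes, and implement an exact oracle by enumeration. Its exponent grows with $1/\varepsilon$. We show that this is unavoidable if the restricted problem is solved exactly.

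**Theorem 9** *Under ETH, metric $\mathcal{CP}$ with odd cycles restricted to at most $L$ nodes cannot be solved exactly in time $f(L)|I|^{o(L/\log L)}$ for any computable function $f$.*

*Proof* In Partitioned Subgraph Isomorphism we are given a pattern graph on nodes $1,\dots,h$ with $k$ edges, and a host graph whose nodes are partitioned into $V_1,\dots,V_h$. We must choose $u_i\in V_i$ so that $u_iu_j$ is a host edge for every pattern edge $ij$. Marx [13] proved that ETH excludes time $f(k)\nu^{o(k/\log k)}$, where $\nu$ is the number of host nodes. We may assume that the pattern has no isolated nodes.

Create mandatory nodes $z_0,\dots,z_h$. Identify $z_h$ with $z_0$ if $h$ is odd, and join them by an edge otherwise. The number $h'$ of these nodes is then odd.

For every $u\in V_i$ and pattern neighbor $j$ of $i$, create a pair $\{a(u,j),b(u,j)\}$. For every host neighbor $v\in V_j$ of $u$, create a node $x(u,v)$ adjacent to $a(u,j)$ and $b(u,j)$, and pair it with $x(v,u)$. Let $j_1,\dots,j_r$ be the pattern neighbors of $i$. For every $u\in V_i$, join $z_{i-1}$ to $a(u,j_1)$, each $b(u,j_s)$ with $s<r$ to $a(u,j_{s+1})$, and $b(u,j_r)$ to $z_i$.

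The nodes form $L=h'+6k=O(k)$ cyclically ordered layers: one for each mandatory node, and three for each ordered pair of adjacent pattern nodes. Edges join consecutive layers. Thus an odd cycle has at least $L$ nodes, and one with exactly $L$ nodes passes through the layers in order.

Every admissible set has odd size, so its cover contains an odd cycle. An admissible set of at most $L$ nodes is therefore a single cycle through the layers. It selects one $u_i$ in each $V_i$. Its node $x(u_i,v)$ with $v\in V_j$ forces $x(v,u_i)$ to be visited, and so $v=u_j$. Hence the $u_i$ form a copy of the pattern. Conversely, every copy gives such a cycle.

Give length $L+1$ to edges and $2L+2$ to nonedges, which is a metric. Charge $L$ per unvisited node, and forbid split pairs and unvisited mandatory nodes by infinite penalties. A solution of finite cost that visits $S$ costs $nL+|S|$, plus $L+1$ for each use of a nonedge. Cost at most $nL+L$ is thus attainable exactly when the pattern occurs, and it is then attained by one cycle of $L$ nodes. □

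We do not know whether Theorem 7 can be derandomized, or whether its factor $(1/\varepsilon)^{O(1/\varepsilon)}$ can be reduced to $2^{O(1/\varepsilon)}$.

## References

1. Bienstock, D., Goemans, M.X., Simchi-Levi, D., Williamson, D.P.: A note on the prize collecting traveling salesman problem. Math. Program. **59**, 413–420 (1993)
2. Camerini, P., Galbiati, G., Maffioli, F.: Random pseudo-polynomial algorithms for exact matroid problems. J. Algorithms **13**, 258–273 (1992)
3. Cornuéjols, G., Hartvigsen, D., Pulleyblank, W.: Packing subgraphs in a graph. Oper. Res. Lett. **1**, 139–143 (1982)
4. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
5. Eiben, E., Koana, T., Wahlström, M.: FPT algorithms over linear delta-matroids with applications. arXiv:2502.13654 (2025)
6. Fomin, F.V., Lokshtanov, D., Panolan, F., Saurabh, S.: Efficient computation of representative families with applications in parameterized and exact algorithms. J. ACM **63**(4), article 29 (2016)
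7. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. **24**, 296–317 (1995)
8. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. **280**, 47–51 (2001)
9. Hochbaum, D.S., Levin, A.: Weighted matching with pair restrictions. Optim. Lett. **12**, 649–659 (2018)
10. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
11. Iwata, S., Kobayashi, Y.: A weighted linear matroid parity algorithm. SIAM J. Comput. **51**(2) (2022)
12. Lovász, L.: Flats in matroids and geometric graphs. In: Combinatorial Surveys, pp. 45–86. Academic Press (1977)
13. Marx, D.: Can you beat treewidth? Theory Comput. **6**, 85–112 (2010)
14. Pap, G.: Weighted restricted 2-matching. Math. Program. **119**, 305–329 (2009)
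15. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
16. Shao, S., Xu, C.: Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404
17. Shao, S., Živný, S.: Real-weighted general factors on subcubic graphs. Math. Program. (2026). arXiv:2301.11761
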